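# Sharp Worst-Case Limits of Visual Bit Counts for Category Recognition from Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

*In the visual bit representation of Yang, Jin, Sukthankar and Jurie, each image feature is encoded by several bits, and an image is described by how often each bit is set. These counts discard the information about which bits occur together. This paper determines how much any choice of bits and classifiers can achieve in the worst case, when features are drawn independently from known distributions on a finite set. Suppose that there are $m$ categories, each detectable from the raw features with error exponent $C=e^{-L}$, and that $mT$ unrestricted bits are available. As $T$ and $L$ grow, the fraction of the exponent that can be guaranteed, averaged over the categories, is*

$$(1+o(1))\min\left\{1,\ \frac{T\ln\min\{mT,L\}}{L}\right\}.$$

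*Linear classifiers attain this fraction, and no classifiers guarantee more. For a single category, $T$ bit counts therefore have the worst-case power of a histogram over $\Theta(T\log T)$ visual words. Retaining a fixed fraction $\rho\in(0,1)$ of the exponent takes $(\rho+o(1))L/\ln L$ bits per category, whether or not categories share bits.*

## 1. Introduction

A bag of visual words describes an image by a histogram of quantized features. Yang *et al.* [16] proposed to encode each feature by $T$ category-specific "visual bits" instead, to count each bit separately, and to threshold a weighted sum of the counts. Their boosting algorithm adds one bit per category in each iteration. Any improvement of that algorithm remains limited by the information that the counts can hold. The $T$ counts can reproduce a histogram over $T+1$ words, and they are marginals of a histogram over $2^T$ words. This paper locates their worst-case power between these extremes.

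For word histograms, the question belongs to decentralized detection [15] and has been settled up to constant factors. Bhatt *et al.* [2] show that keeping a constant fraction of a small mutual information $I$ with a binary label takes $\Theta(\log(1/I))$ words in the worst case. Pensia, Jog and Loh [12] show that $D$ words increase the sample complexity $n^*$ of a binary test by a worst-case factor of order $\max\{1,(\log n^*)/D\}$. Kazemi *et al.* [9] extend the underlying inequality to Hellinger-$\lambda$ divergences. Tang and Han [14] study the error exponent of an encoder with limited mutual information. These results leave two questions about visual bits unanswered:

- They let the classifier see the whole code of each feature. Applied to bit counts, they place the number of bits needed for constant-factor loss only between the orders $\log\log n^*$ and $\log n^*$.
- They do not compare category-specific bits with a universal codebook of the same total size, in which each count can serve many categories.

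We answer both questions for independent features with known distributions, with the exact leading constant for the error exponent. Our construction uses cancellation among bits to represent log-likelihood ratios on about $T\log T$ scales. Our lower bound shows that a better codebook would produce count vectors with more entropy than they can hold. For one category, we also determine the order of the number of features needed at constant error.

The closest earlier work is [2, 12], from which we take the idea of spreading the evidence evenly over geometrically spaced likelihood ratios. That subset sums of $T$ numbers can reach on the order of $T\log T$ scales is a known phenomenon. Forms of it appear in the study of threshold weights [1, 8], in a lemma of Goemans used by Radzik [13], and in the representation of geometric progressions by subset sums [6, 11]. Lemma 1 is a variant of the coin-weighing constructions of [4, 10], in the Fourier form used by Bshouty [3]. Lemma 4 combines the coin-weighing bound of [7] with successive decoding for multiple-access channels [5]. Our contribution is the resulting characterization of bit counts, including a matching lower bound for arbitrary classifiers and shared bits.

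## 2. A Framework for Measuring the Information in Visual Bits

We first define the efficiency of a codebook. We then construct efficient codebooks and show that their guarantee cannot be improved.

### 2.1. The Recognition Model

A *task* consists of a finite feature space $\mathcal X$ and a pair of distributions $(P_y,Q_y)$ for each category $y=1,\dots,m$. In the test for category $y$, an image has $n$ independent features. They are drawn from $P_y$ if the category is present and from $Q_y$ if it is absent. The distributions and $n$ are known.

**Visual bits** A *codebook* is any map $g:\mathcal X\to\{0,1\}^B$, where $B=mT$. The image is represented by $\mathbf h=\sum_{i=1}^n g(x_i)$. Let $\mathrm{err}_y(g,n)$ be the smallest sum of miss and false-alarm probabilities over all classifiers that see only $\mathbf h$. Its exponent is

$$C_y(g)=\limsup_{n\to\infty}\ -\tfrac1n\ln \mathrm{err}_y(g,n).$$

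**Efficiency** With the raw features, the best exponent is the Chernoff information [5],

$$C=-\ln\inf_{0<\lambda<1}\sum_x P_y(x)^\lambda Q_y(x)^{1-\lambda}.$$

We consider tasks in which every category has the same value $C$, and write $L=\ln(1/C)$. The worst-case efficiency over these tasks is

$$R(m,T,C)=\inf_{\text{tasks}}\ \max_g\ \frac1m\sum_{y=1}^m\frac{C_y(g)}{C}.$$

We will show that it is asymptotic to

$$\rho^*=\min\left\{1,\ \frac{T\ln\min\{mT,L\}}{L}\right\}. \tag{1}$$

All asymptotic statements refer to $T\to\infty$ and $C\to0$ at unrelated speeds. They are uniform in $m$, the task and the codebook. The auxiliary parameters $\eta$ and $\delta$ are fixed first and sent to zero last. We write $\mathrm{clip}_a(u)$ for the point of $[-a,a]$ nearest to $u$.

**Remark I** We place no restriction on the form of the bits. Our lower bounds therefore cover the linear and kernel bits of [16], however they are trained. The construction needs arbitrary dichotomies of $\mathcal X$. RBF bits provide these on any finite set of distinct descriptors, and linear bits do so when the descriptors are affinely independent.

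### 2.2. Codebook Construction

The ideal score of a feature is its log-likelihood ratio. The relevant magnitudes range from about $\sqrt C$ to about $1$, and a weighted sum of bits must approximate as many of them as possible. The next two lemmas describe which scores can be represented and what each score contributes. Fix $\eta\in(0,1/8)$.

**Lemma 1** *For every sufficiently large integer $N$, there is a real matrix $M$ with $N$ columns and at least $(1-\eta)N$ rows with the following property. For each unit coordinate vector $e_j$ and each integer $i$ with $|i|\le N^{1/2-\eta}$, some $v\in\{0,1\}^N$ satisfies $Mv=ie_j$.*

**Lemma 2** *Let $(P,Q)$ have Chernoff information $C\in(0,\eta]$. There are target scores $t(x)$ and weights $\omega(x)\ge0$ such that:*

1. *for each $x$, either $t(x)=\omega(x)=0$ or $\sqrt{\eta C}\le|t(x)|\le\eta^{-2}$;*
2. *$\sum_x\omega(x)\ge(1-4\eta)C$;*
3. *for every $\theta:\mathcal X\to[0,1]$ and every $n$, a threshold on $\sum_i\theta(x_i)t(x_i)$ has total error at most $2\exp(-n\sum_x\theta(x)\omega(x))$.*

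Lemma 1 uses unions of cosets of linear codes, and Lemma 2 uses concavity in the Chernoff bound. They are proved in Appendices A and B.

Figure 1 combines the lemmas. Each row of $M$ serves one band of magnitudes. A larger matrix gives wider bands, so categories pool their bits, in groups small enough that two members seldom need the same feature.

> - Set $k_0=\min\{m,\max\{1,\lfloor L/(T\ln^2L)\rfloor\}\}$, $\;J=\lfloor(1-\eta)T\rfloor$ and $\kappa=\eta(k_0T)^{1/2-\eta}$.
> - Cover $[\sqrt{\eta C},\eta^{-2}]$ by the fewest consecutive bands of the form $[b,\kappa b]$. Let $Z$ be their number.
> - For each category $y$, take $t_y,\omega_y$ from Lemma 2. Assign each $x$ with $t_y(x)\ne0$ to one band containing $|t_y(x)|$.
> - Split the categories into groups of sizes $k$ with $k_0\le k<2k_0$. For each group:
>   - Allocate $kT$ bits, take $M$ from Lemma 1 with $N=kT$, and give each member $J$ of its rows.
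>   - Each member independently picks a uniformly random set of $\min\{J,Z\}$ bands and *claims* the features that it assigned to them. It attaches the bands to distinct rows of its own. Let $b_j$ be the left endpoint of the band of row $j$.
>   - If exactly one member $y$ claims $x$, through row $j$, choose the group's bits so that $Mg(x)=\mathrm{sign}(t_y(x))\,\lfloor|t_y(x)|/(\eta b_j)\rfloor\,e_j$. Otherwise set them to zero.
>   - Score an image for category $y$ by $\sum_j\eta b_j(M\mathbf h)_j$, using the group's counts and the rows attached by $y$.

Figure 1. Codebook construction.

**Theorem 1** *For every task with common Chernoff information $C$, there are a codebook of $mT$ bits and numbers $c_y\ge0$ with*

$$\frac1m\sum_y c_y\ge(1-o(1))\,\rho^*C,$$

*such that, for every $y$ and $n$, a linear classifier on $\mathbf h$ has total error at most $2e^{-nc_y}$ for category $y$.*

The proof averages over the random bands and is given in Appendix C.

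**Remark II** In [16], each category reads only its own $T$ bits, and the weights $\alpha_1,\dots,\alpha_T$ are nonnegative and common to all categories. Applying Theorem 1 separately to each category gives every one of them efficiency at least $(1-o(1))\min\{1,T\ln T/L\}$. Requiring common nonnegative weights loses at most a factor $2$ in this guarantee (Appendix C).

### 2.3. Lower Bound

**A hard task** Fix $\delta\in(0,1/2]$ and let $K=\lfloor(1-\delta)L/(2\delta)\rfloor$. A feature is a pair $x=(j,\varepsilon)$, consisting of a *layer* $j\in\{1,\dots,K\}$ and signs $\varepsilon\in\{\pm1\}^m$. Let $\mu_j\propto e^{-2\delta j}$ be a probability vector. For $\chi\in[7C,9C]$, put

$$s_j=\sqrt{\frac{\chi}{K\mu_j}},\qquad S_y(j,\varepsilon)=s_j\varepsilon_y,\qquad Q(j,\varepsilon)=2^{-m}\mu_j,\qquad P_y=Q\,(1+S_y),$$

and let $Q_y=Q$ for all $y$. The notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. Thus $\|S_y\|^2=\chi$, and every layer contributes equally.

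Let $\tau=C^{\delta/4}$. Since $\mu_K\ge2\delta e^{-2\delta K}$, for small $C$ we have

$$s_K^2\le\frac{9Ce^{2\delta K}}{2\delta K}\le C^\delta=\tau^4. \tag{2}$$

Hence $P_y$ is a positive distribution. Taylor expansion gives

$$\mathbb E_Q(1+S_y)^\lambda=1-\tfrac12\lambda(1-\lambda)\chi\,(1+O(\tau)),$$

so the Chernoff information is $(1+o(1))\chi/8$. It is continuous in $\chi$ and does not depend on $y$. We fix $\chi=(8+o(1))C$ so that it equals $C$.

The next lemma replaces an arbitrary classifier by a clipped linear score. The one after it limits how much energy such scores can carry.

**Lemma 3** *For every codebook $g$ on the hard task and every $y$, there is an affine function $\varphi_y(x)$ of $g(x)$ such that $f_y=\mathrm{clip}_\tau(\varphi_y)$ has the following properties. The residual $S_y-f_y$ is orthogonal to the constants and to every bit, and*

$$\|f_y\|^2\le\langle S_y,f_y\rangle,\qquad\|f_y\|^2\le\chi,\qquad C_y(g)\le(1+o(1))\frac{\|f_y\|^2}{8}.$$

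**Lemma 4** *The functions in Lemma 3 satisfy*

$$\sum_{y=1}^m\frac{\|f_y\|^2}{\chi}\le\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{B\ln\min\{B,L\}}{L}.$$

The proofs are in Appendices D and E. For Lemma 4, we draw one feature from each relevant layer and add their codes. Accurate scores would reveal information about the signs one layer at a time, from the largest layer down, while the $B$ counts have limited entropy.

Combine the two lemmas with $\chi=(8+o(1))C$ and $C_y(g)\le C$, and let $\delta\to0$. This gives the converse to Theorem 1.

**Theorem 2** *There are tasks with common Chernoff information $C$ on which every codebook of $mT$ bits satisfies $\frac1m\sum_yC_y(g)\le(1+o(1))\rho^*C$. Consequently,*

$$R(m,T,C)=(1+o(1))\,\rho^*.$$

An error exponent concerns images with very many features. For smaller images, a nonlinear classifier might exploit the arithmetic of the counts. The last theorem shows that for one category this cannot change the worst-case order.

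**Theorem 3** *Let $m=1$, let $T$ be sufficiently large and let $C$ be sufficiently small. Over all pairs with Chernoff information $C$, the worst case of the least $n$ for which some $T$-bit codebook has $\mathrm{err}(g,n)\le1/2$ is*

$$\Theta\left(\frac1C\max\left\{1,\frac{L}{T\ln T}\right\}\right).$$

The proof, in Appendix F, shifts the feature histogram by an integer vector that the counts cannot detect.

## 3. Evaluation

We compare bit counts with word histograms through their worst-case guarantees. The comparison is analytical.

### 3.1. Baseline Representations

For small $C$, the raw features give constant error with $n^*=\Theta(1/C)$. By [12, Theorems 4.1 and 4.3], the best codebook of $D$ words needs $\Theta(C^{-1}\max\{1,L/D\})$ features in the worst case. This gives two baselines. The first uses each bit as the indicator of one word, so that $D=T+1$. The second keeps the full histogram of $T$-bit codes, so that $D=2^T$.

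### 3.2. Results

Table 1. Worst-case order of the number of features needed for one category.

| Representation | Counts stored | Features needed |
|---|---|---|
| One word per bit [12] | $T$ | $C^{-1}\max\{1,L/T\}$ |
| Optimal bit counts (Theorem 3) | $T$ | $C^{-1}\max\{1,L/(T\ln T)\}$ |
| Full histogram of codes [12] | $2^T$ | $C^{-1}\max\{1,L/2^T\}$ |

Table 1 shows that $T$ bit counts have the same worst-case guarantee as $\Theta(T\log T)$ words. Overlapping bits thus gain a logarithmic factor over a histogram with the same number of counts, and no more.

Eqn. (1) also settles the worst-case value of sharing. For fixed $\rho\in(0,1)$, the least $T$ with $R(m,T,C)\ge\rho$ is

$$T=(\rho+o(1))\frac{L}{\ln L},$$

uniformly in $m$. Indeed, $R$ is nondecreasing in $T$, and it tends to $\min\{1,c\}$ when $T\sim cL/\ln L$. Separate codebooks with separate weights attain this bound. At constant efficiency, the choice of category-specific bits in [16] therefore loses nothing to leading order.

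When bits are much scarcer, sharing helps. As long as $\rho^*<1$, it improves the guarantee by the asymptotic factor $\ln\min\{mT,L\}/\ln T$.

## 4. Conclusion

This paper determines the worst-case error exponent of visual bit counts to leading order, for independent features with known distributions. The limit is attained by linear classifiers and holds for every choice of bits and classifiers.

The results are asymptotic in $T$ and $\ln(1/C)$, and the construction uses weights of very different magnitudes. We do not claim a gain at practical sizes, or that boosting finds these codebooks. Whether they can be learned from labeled images remains open.

## Appendix A. Proof of Lemma 1

Let $d=\lfloor\log_2(\eta N/2)\rfloor$. Choose $\zeta\in(0,1/4)$ with $\zeta+H_2(2\zeta)\le\eta/2$, where $H_2$ is the binary entropy in bits. Writing $|a|$ for Hamming weight, let

$$\mathcal A=\{a\in\mathbb F_2^d:\ (\tfrac12-\zeta)d\le|a|\le(\tfrac12+\zeta)d\}.$$

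For large $N$ we have $|\mathcal A|\ge(1-\eta/2)2^d$.

Let $d'=\lceil(\frac12-\zeta)d\rceil-1$. Take a maximal linear code of length $d'$ whose nonzero words have weight greater than $2\zeta d$. By maximality, the balls of radius $2\zeta d$ about its words cover $\mathbb F_2^{d'}$. Each ball has at most $2^{H_2(2\zeta)d}$ points. For large $N$, the size $q$ of the code therefore satisfies

$$q\ge2^{(1/2-\eta/2)d-1}\ge N^{1/2-\eta}.$$

Define $M_0:\mathbb R^{\mathbb F_2^d}\to\mathbb R^{\mathcal A}$ by

$$(M_0v)_b=\frac{2q}{2^d}\sum_u(-1)^{b\cdot u}v_u.$$

Fix $a\in\mathcal A$. Place the code on $d'$ coordinates of the support of $a$, and let $U$ be the span of this code and $a$. Then $|U|=2q$. Each codeword $c$ has weight below $(\frac12-\zeta)d$. If $c\ne0$, then also $|a+c|=|a|-|c|<(\frac12-\zeta)d$. Thus $U\cap\mathcal A=\{a\}$.

The character indexed by $b$ sums to zero over each coset of $U^\perp$ unless $b\in U$. Hence $M_0$ maps the indicator of $u+U^\perp$ to $(-1)^{a\cdot u}e_a$. There are $q$ disjoint cosets of each sign, so unions of cosets give $ie_a$ for all $|i|\le q$.

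Let $M$ be block diagonal with $\lfloor N/2^d\rfloor$ copies of $M_0$, padded with zero columns. It has at least $(1-\eta/2)^2N\ge(1-\eta)N$ rows. ∎

## Appendix B. Proof of Lemma 2

The function $G(\lambda)=1-\sum_xP(x)^\lambda Q(x)^{1-\lambda}$ is concave and nonnegative on $(0,1)$, with supremum $1-e^{-C}$. Concavity gives $G((1-2\eta)\lambda+\eta)\ge(1-2\eta)G(\lambda)$. We can therefore fix $\lambda\in[\eta,1-\eta]$ with $G(\lambda)\ge(1-2\eta)(1-e^{-C})$.

Let $\ell(x)=\ln(P(x)/Q(x))\in[-\infty,\infty]$, with $\ell(x)=0$ if both probabilities vanish. Define

$$\Gamma_x(u)=(1-\lambda)Q(x)(1-e^{\lambda u})+\lambda P(x)(1-e^{-(1-\lambda)u}).$$

This function is concave and vanishes at $0$. Its supremum, reached as $u\to\ell(x)$, is

$$\gamma(x)=\lambda P(x)+(1-\lambda)Q(x)-P(x)^\lambda Q(x)^{1-\lambda},$$

and $\sum_x\gamma(x)=G(\lambda)$.

If $|\ell(x)|<\sqrt{\eta C}$, set $t(x)=0$. Otherwise set $t(x)=\mathrm{clip}_{\eta^{-2}}(\ell(x))$. Let $\omega(x)=\Gamma_x(t(x))\ge0$. This gives Part 1.

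For Part 2, suppose that $\ell=\ell(x)>0$; the negative case is symmetric. On $0\le u<\ell$,

$$\Gamma_x'(u)=\lambda(1-\lambda)P(x)\,e^{-(1-\lambda)u}\,(1-e^{u-\ell}).$$

Integrating gives $\gamma(x)\le P(x)\ell^2/8$. Counting both signs, the features with $t(x)=0$ have total $\gamma$ at most $\eta C/4$. Moreover, $\Gamma_x'(u+\eta^{-2})\le e^{-1/\eta}\Gamma_x'(u)$ whenever $u\ge0$ and $u+\eta^{-2}<\ell$. Clipping therefore loses at most $\eta\gamma(x)$. As $C\le\eta$,

$$\sum_x\omega(x)\ge(1-\eta)(1-2\eta)(1-e^{-C})-\eta C/4\ge(1-4\eta)C.$$

For Part 3, let $f=\theta t$, $A=\mathbb E_Qe^{\lambda f}$ and $A'=\mathbb E_Pe^{-(1-\lambda)f}$. Declare the category present when $\sum_if(x_i)>n\ln(A/A')$. Markov's inequality bounds each error probability by $(A^{1-\lambda}A'^{\lambda})^n$. Finally,

$$A^{1-\lambda}A'^\lambda\le(1-\lambda)A+\lambda A'=1-\sum_x\Gamma_x(f(x))\le1-\sum_x\theta(x)\omega(x),$$

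where the last step uses the concavity of $\Gamma_x$. ∎

## Appendix C. Proof of Theorem 1

For large $T$ we have $\kappa>1$. The integers requested in Figure 1 have magnitude at most $\kappa/\eta\le(kT)^{1/2-\eta}$, so Lemma 1 supplies the bits.

The score of $x$ for category $y$ is $\theta_y(x)t_y(x)$. Here $\theta_y(x)\in[1-\eta,1]$ if $y$ is the only member of its group to claim $x$, and $\theta_y(x)=0$ otherwise. Lemma 2 gives the error bound with $c_y=\sum_x\theta_y(x)\omega_y(x)$.

Let $W=\frac L2+\frac52\ln\frac1\eta$, so that $Z=\lceil W/\ln\kappa\rceil$. Each band is picked with probability $p=\min\{1,J/Z\}$. If $Z>J$, then $W/\ln\kappa>J$ and so $Z\le(1+1/J)W/\ln\kappa$. In all cases,

$$\frac{J}{J+1}\min\left\{1,\frac{J\ln\kappa}{W}\right\}\le p\le\frac{J\ln\kappa}{W}\le\frac{T\ln(k_0T)}{L}.$$

Either $k_0=m$ or $k_0T\ge L/(2\ln^2L)$. In both cases $\ln(k_0T)\ge(1-o(1))\ln\min\{mT,L\}$. Since $\ln\kappa=(\frac12-\eta-o(1))\ln(k_0T)$, we obtain

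$$p\ge(1-3\eta-o(1))\rho^*.$$

Independently of the choice made by $y$, another member claims $x$ with probability at most $(k-1)p$. This is zero if $k_0=1$. If $k_0\ge2$, then $k_0T\le L/\ln^2L$, and hence $kp\le2/\ln L$. Therefore

$$\mathbb E\,c_y\ge(1-\eta)(1-4\eta)(1-o(1))\,pC\ge(1-8\eta-o(1))\rho^*C.$$

Some choice of bands makes the average of the $c_y$ at least this large. Letting $\eta\to0$ proves the theorem. ∎

**Common weights** To justify Remark II, treat each category alone. Split its bands into $\lceil Z/J\rceil$ runs of $J$ consecutive bands, extending the last run if needed, and use the run of largest $\omega$-weight. Its share of the weight is at least $1/\lceil Z/J\rceil\ge p/2$.

The weight vector is now a positive multiple of $\sum_{j\le J}\kappa^jM_j$, where $M_j$ is row $j$. This sum is the same for all categories. Complementing the bits whose weights are negative makes all weights nonnegative. For fixed $n$, the threshold absorbs both the multiple and the resulting shift.

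## Appendix D. Proof of Lemma 3

Drop the index $y$. Let $V$ be the span of the constant function and the bits. Let $f$ minimize $\|f\|^2$ over the polytope

$$\{f:\ S-f\perp V,\ \ |f(x)|\le\tau\text{ for all }x\}.$$

By Eqn. (2), this polytope contains $S$. Optimality gives $\|f\|^2\le\chi$ and $\langle f,S-f\rangle\ge0$.

All constraints are linear, so Lagrange multipliers exist. Thus, for some $\varphi\in V$, the function $f$ minimizes $\|f\|^2-2\langle\varphi,f\rangle$ subject only to $|f|\le\tau$. This means that $f=\mathrm{clip}_\tau(\varphi)$.

Since $\mathbb E_Qf=\mathbb E_QS=0$, both

$$P'=P-Qf/2\qquad\text{and}\qquad Q'=Q+Qf/2$$

are positive distributions for small $C$. Their difference is $Q(S-f)$, so $\mathbb E_{P'}g=\mathbb E_{Q'}g$. The expansion $(1+u)\ln(1+u)-u=\frac12u^2(1+O(u))$ shows that the relative entropies $D(P'\|P)$ and $D(Q'\|Q)$ both equal $(1+O(\tau))\|f\|^2/8$.

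The conditions of total mass one and equal bit means have integer coefficients. Hence $(P',Q')$ is a limit of pairs $(P'',Q'')$ of rational distributions with equal bit means. Let $n_0$ be a common denominator of such a pair, and write $n=an_0+r$ with $0\le r<n_0$.

Consider the event that the first $an_0$ features have empirical distribution $P''$ and the remaining $r$ equal a fixed $x_0$. By Stirling's formula, its probability under $P$ is $\exp(-nD(P''\|P)-o(n))$ as $n\to\infty$. The corresponding event for $Q''$ has probability $\exp(-nD(Q''\|Q)-o(n))$ under $Q$.

Both events produce the same $\mathbf h$, so the total error of any classifier is at least the smaller of the two probabilities. Thus $C_y(g)\le\max\{D(P''\|P),D(Q''\|Q)\}$. Passing to the limit completes the proof. ∎

## Appendix E. Proof of Lemma 4

Let $f=(f_y)_y$ and $\varphi=(\varphi_y)_y$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. For each layer, draw $x_j=(j,\varepsilon_j)$ with independent uniform signs. Put

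$$a_j=\frac{\mathbb E[\varepsilon_j\cdot f(x_j)]}{s_j},\qquad w=\sum_{j=1}^K\frac{\mathbb E|f(x_j)|^2}{s_j^2}.$$

Since $\mu_js_j^2=\chi/K$, Lemma 3 gives

$$w=\frac K\chi\sum_y\|f_y\|^2\le\frac K\chi\sum_y\langle S_y,f_y\rangle=\sum_ja_j. \tag{3}$$

**Few scales occur** Let $\sigma_1$ be the largest positive value of $|\varphi(x)|$. Let $\sigma_{i+1}$ be the largest positive value not exceeding $\sigma_i/2$, and continue while such a value exists. Suppose that this produces $k$ values, and choose a vector $\varphi(x)$ of each norm.

Each norm exceeds the sum of the later ones, so the chosen vectors have $2^k$ distinct subset sums. Each sum is the image, under one linear map, of a sum of at most $k$ vectors $(1,g(x))$. Hence $2^k\le(k+1)^{B+1}$, and $k=O(B\ln B)$.

If $f(x)\ne\varphi(x)$, then $\tau\le|f(x)|\le\tau\sqrt m$. As $m\le B$, all positive values of $|f(x)|$ are covered by $r=O(B\ln B)$ intervals of the form $[\sigma/2,\sigma]$.

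**Few layers matter** Let $A=B^2$. Let $\Lambda$ be the set of layers with $\sigma/(2A)\le s_j\le A\sigma$ for at least one of these $r$ values of $\sigma$. Since $s_{j+1}/s_j=e^\delta$,

$$|\Lambda|\le\min\{K,\ O_\delta(B\ln^2B)\}. \tag{4}$$

Let $x$ lie in a layer $j\notin\Lambda$, with $|f(x)|\in[\sigma/2,\sigma]$. If $s_j<\sigma/(2A)$, then $|f(x)|/s_j\le|f(x)|^2/(As_j^2)$. Otherwise $s_j>A\sigma$, and $|f(x)|/s_j\le\sigma/s_j$. Summing a geometric series for each $\sigma$ gives

$$\sum_{j\notin\Lambda}a_j\le\sqrt m\left(\frac wA+\frac{r}{A(1-e^{-\delta})}\right)\le\frac wB+1$$

for large $B$. By Eqn. (3),

$$\sum_{j\in\Lambda}a_j\ge(1-1/B)\,w-1. \tag{5}$$

**The counts have little entropy** From here on, layer indices range over $\Lambda$. Let $\mathbf h=\sum_jg(x_j)$. Each coordinate is integer valued with variance at most $|\Lambda|/4$. An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ [5]. Therefore

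$$2H(\mathbf h)\le B\ln\big(5(|\Lambda|+1)\big). \tag{6}$$

**The counts reveal the signs** Let $O_j=(\mathbf h,(\varepsilon_i)_{i>j})$. The chain rule and the independence of all signs give

$$H(\mathbf h)\ge\sum_jI(\varepsilon_j;O_j)\ge\sum_j\sum_yI(\varepsilon_{j,y};O_j).$$

For a uniform sign $\xi$ and any estimate $\hat\xi$ computed from an observation $O$, Pinsker's inequality gives

$$2I(\xi;O)\ge\mathbb E\big[\mathbb E[\xi\mid O]^2\big]\ge1-\mathbb E(\xi-\hat\xi)^2.$$

Fix $j$ and $y$, and let $\xi=\varepsilon_{j,y}$ and $\beta=1-e^{-2\delta}$. The observation $O_j$ determines $\sum_{i\le j}g(x_i)$, and hence it determines

$$\hat\xi=\mathrm{clip}_1\Big(\frac\beta{s_j}\sum_{i\le j}\big(\varphi_y(x_i)-\mathbb Ef_y(x_i)\big)\Big).$$

We compare this estimate with

$$Y=\frac\beta{s_j}\sum_{i\le j}\big(f_y(x_i)-\mathbb Ef_y(x_i)\big).$$

By Markov's inequality and Eqn. (2), the probability that $f_y(x_i)\ne\varphi_y(x_i)$ for some $i$ is at most

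$$\sum_i\frac{\mathbb Ef_y(x_i)^2}{\tau^2}\le\frac{\chi}{\mu_K\tau^2}=\frac{Ks_K^2}{\tau^2}\le K\tau^2.$$

Outside this event $(\xi-\hat\xi)^2\le(\xi-Y)^2$, and on it $(\xi-\hat\xi)^2\le4$. Independence of the layers now yields

$$2I(\varepsilon_{j,y};O_j)\ge\frac{2\beta}{s_j}\,\mathbb E[\varepsilon_{j,y}f_y(x_j)]-\frac{\beta^2}{s_j^2}\sum_{i\le j}\mathbb Ef_y(x_i)^2-4K\tau^2.$$

Sum over $j$ and $y$, using $\sum_{j\ge i}s_j^{-2}\le s_i^{-2}/\beta$ and Eqn. (5):

$$2H(\mathbf h)\ge2\beta\sum_{j\in\Lambda}a_j-\beta w-4mK^2\tau^2\ge\beta(1-2/B)\,w-2-4mK^2\tau^2.$$

We have $K^2\tau^2\to0$ and $m\le B$. Comparing with Eqns. (4) and (6) gives

$$\beta w\le(1+o(1))\,B\ln\min\{B,L\}.$$

Finally, $\beta\ge2\delta(1-\delta)$, so $\beta K\ge(1-o(1))(1-\delta)^2L$. The lemma follows because $\sum_y\|f_y\|^2/\chi=w/K$. ∎

## Appendix F. Proof of Theorem 3

The upper bound follows from Theorem 1, whose error bound holds for every $n$.

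For the lower bound, take the hard task with $m=1$ and $\delta=1/2$. It has $2K\le L$ features, and $\tau=C^{1/8}$. Suppose that $\mathrm{err}(g,n)\le1/2$. Equivalently, the laws of $\mathbf h$ under $P$ and $Q$ are at total variation distance at least $1/2$.

By Pinsker's inequality this distance is at most $\sqrt{n\chi/2}$, so $n\ge1/(18C)$. This proves the claim if $T\ln T>L/100$. Assume from now on that $T\ln T\le L/100$. By Eqn. (2), for small $C$,

$$nQ(x)\ge\frac{n\chi}{2Ks_K^2}\ge C^{-2/5}\qquad\text{for all }x. \tag{7}$$

**An invisible shift** Take $f$ from Lemma 3. The vector $z^\circ=nQ(S-f)$ lies in the kernel of the 0/1 matrix with columns $(1,g(x))$. By Cramer's rule, this kernel has a basis of at most $2K$ integer vectors whose entries have magnitude at most $(T+1)!\le C^{-1/50}$. Rounding the coefficients of $z^\circ$ in this basis gives an integer kernel vector $z$ with

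$$\max_x|z(x)-z^\circ(x)|\le KC^{-1/50}\le C^{-1/20}.$$

Let $P^*=Q+z/n$. By Eqn. (7), it is a distribution with $P^*/Q=1+O(\tau)$. Since $P^*-P=-Qf+(z-z^\circ)/n$,

$$nD(P^*\|P)\le n\sum_x\frac{(P^*(x)-P(x))^2}{P(x)}\le(2+o(1))\,n\|f\|^2+o(1).$$

Thus $n$ features from $P^*$ and $n$ features from $P$ are at total variation distance at most $(1+o(1))\sqrt n\,\|f\|+o(1)$.

**The shifted histograms agree** Let $\nu$ and $\nu^*$ be the histograms over $\mathcal X$ of $n$ features from $Q$ and from $P^*$. By Chebyshev's inequality, with probability at least $1-1/L$ the deviation $d=\nu-nQ$ satisfies $|d(x)|\le L\sqrt{nQ(x)}$ for all $x$.

For such a $d$, the vector $nP^*+d=\nu+z$ has positive integer entries summing to $n$. Let $F$ be either $Q$ or $P^*$. Stirling's formula and Eqn. (7) show that the logarithm of the probability of the histogram $nF+d$ under $F$ is

$$\frac12\ln(2\pi n)-\sum_x\left(\frac12\ln(2\pi nF(x))+\frac{d(x)^2}{2nF(x)}\right)+O(L^4C^{1/5}).$$

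The two choices of $F$ give values that differ by $O(L^3\tau+L^4C^{1/5})=o(1)$. Hence $\nu+z$ and $\nu^*$ are at total variation distance $o(1)$. Because $z$ lies in the kernel, $\nu+z$ and $\nu$ have the same bit counts. The laws of $\mathbf h$ under $P^*$ and $Q$ are therefore at distance $o(1)$.

The triangle inequality now gives $\frac12\le(1+o(1))\sqrt n\,\|f\|+o(1)$. Lemma 4 gives $\|f\|^2=O(CT\ln T/L)$. Therefore $n=\Omega\big(L/(CT\ln T)\big)$. ∎
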